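\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Aopt}{A^{*}}
\newcommand{\Aint}{A^{\cap}}
\newcommand{\Rj}{\mathcal{R}_{\mathrm{joint}}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\textbf{Optimal conversion from R\'enyi Differential Privacy\\
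to the area under the ROC curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{riess} proved that intersecting single-order privacy regions is the
pointwise optimal way to convert a R\'enyi Differential Privacy (RDP) profile
$\tau\mapsto\rho(\tau)$, $\tau\ge1/2$, into a trade-off function. Their
worst-case pair of distributions changes with the Type~I error. We determine how
far their bound can be improved when one pair has to produce the entire ROC
curve, as measured by the area $2\,\mathrm{AUC}-1$ of its privacy region.
For every profile, the area of the intersection is at most
$\pi\sqrt3/4\approx1.36$ times the largest area of a compatible pair. This
constant is sharp, and is approached by one step of the subsampled Gaussian
mechanism as the sampling rate vanishes. When the intersection leaves an area
$\delta\to0$ of the unit square uncovered, the optimal bound can leave
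$(4\sqrt3+o(1))\sqrt\delta/\log(1/\delta)$, and no more.
We also compute the optimal bound explicitly for zero-concentrated privacy and
for every profile whose ratio $\rho(\tau)/\tau$ is smallest at $\tau=1/2$.
The latter class contains the profiles of the Gaussian mechanism and of composed
Poisson-subsampled Gaussian mechanisms, and its worst case is logistic noise.
From the full Gaussian profile, the optimal bound recovers the true area to within
a factor $\sqrt{\pi/3}<1.024$ at every noise level.
\end{abstract}

\section{Introduction}

A privacy guarantee is easiest to interpret as a limit on attacks. In $f$-DP
\citep{dong}, the limit is a curve that bounds the Type~II error of a membership
test in terms of its Type~I error. Many analyses instead produce an RDP profile
\citep{mironov}, which has to be converted. Following \citet{balle} and
\citet{asoodeh}, and confirming a conjecture of \citet{zhu}, \citet{riess}
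identified the best conversion: the lower boundary $f_\rho$ of the intersection
$\Rj$ of the single-order RDP privacy regions. Each point of this boundary is
attained by a pair of Bernoulli distributions that satisfies the whole profile.

Different points, however, require different pairs. An attack on fixed adjacent
datasets traces its entire receiver operating characteristic (ROC) curve against
one pair. Pointwise optimality does not say whether any such curve comes close to
$1-f_\rho$ as a whole. In particular, \citet[Figure~3]{riess} display a wide gap
between $f_\rho$ and the true curve of the Gaussian mechanism, and their theorem
leaves open how much of that gap a single pair can occupy.

In this work, we answer this question for the area under the ROC curve (AUC), a
standard summary of membership inference attacks. The privacy region of a pair
has area $2\,\mathrm{AUC}-1$. Let $\Aopt(\rho)$ be the largest such area that is
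compatible with $\rho$, and let $\Aint(\rho)$ be the area of $\Rj$, which is the
bound obtained by converting to $f$-DP first.

Our main contribution is a sharp limit on the difference between the two.
Theorem~\ref{thm:main} shows that, for every profile,
\[
  \frac{4}{\pi\sqrt3}\,\Aint(\rho)\;\le\;\Aopt(\rho)\;\le\;\Aint(\rho).
\]
Thus one pair always fills at least $73.5\%$ of the intersection. For one step of
the subsampled Gaussian mechanism with vanishing sampling rate, no pair fills
asymptotically more than this fraction. When both areas are near one, the relevant
quantity is the uncovered area, and its improvement is unbounded: it can grow from
$\delta$ to $(4\sqrt3+o(1))\sqrt\delta/\log(1/\delta)$, which is again sharp
(Theorem~\ref{thm:low}).

We also identify the pairs that attain $\Aopt$. For finitely many orders they have
a continuous privacy loss, and the orders cannot be treated one at a time
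(Section~\ref{sec:finite}). For the usual Gaussian-type profiles, a theorem of
P\'olya reduces the continuum of constraints to one and gives explicit formulas
(Section~\ref{sec:profile}). For the profile in Figure~3 of \citet{riess}, it
follows that no pair exceeds the area of the Gaussian mechanism by more than
$15\%$ of the displayed gap. All these improvements concern the area. At any fixed
Type~I error, $f_\rho$ remains optimal.

Bounds on the AUC from a single divergence have a long history. \citet{shapiro}
gives bounds in terms of the Bhattacharyya coefficient. \citet{khajavi} determine
the feasible region of the AUC and one directed Kullback--Leibler divergence by
optimizing over ROC curves. Applied to $\gamma$-zero-concentrated differential
privacy (zCDP), their bound agrees with ours to first order as $\gamma\to0$. That
limit is the inequality of \citet{plackett} between the mean difference and the
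standard deviation, and our Proposition~\ref{prop:finite} is a variational
calculation of the same kind. More recently, \citet{cpa} found the optimal
conversion from zCDP to Gaussian DP. Being a pointwise bound, it cannot give an
area below $\Aint$. To our knowledge, these works neither optimize the AUC under
a whole profile nor compare that optimum with the pointwise conversion.

\section{Preliminaries}

\subsection{RDP Profiles and Classes}

For distributions with densities $p,q$, the R\'enyi divergence is
$D_\tau(P\|Q)=\frac1{\tau-1}\log\int p^\tau q^{1-\tau}$, and $D_1$ is the
Kullback--Leibler divergence. It is non-decreasing in $\tau$, vanishes only when
$P=Q$, and is weakly lower semicontinuous on Polish spaces \citep{vanerven}.

A \emph{profile} is any function $\rho:[1/2,\infty)\to[0,\infty]$. Its class
$\cS_\rho$ consists of all pairs $(P,Q)$, on any measurable space, such that
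\[
  \max\{D_\tau(P\|Q),\,D_\tau(Q\|P)\}\le\rho(\tau)
  \qquad\text{for all }\tau\ge1/2.
\]
The left side is the \emph{exact profile} of the pair. A mechanism satisfies
$\rho$ if its output distributions on any two adjacent datasets form a pair in
$\cS_\rho$. Every pair in $\cS_\rho$ arises from such a mechanism on two datasets.
For a set $F$ of orders, $\rho_F$ denotes the profile equal to $\rho$ on $F$ and
to $\infty$ elsewhere.

The Gaussian pair $\mathcal N(0,1),\mathcal N(\mu,1)$ has exact profile
$\gamma\tau$, where $\gamma=\mu^2/2$. The definition of $\gamma$-zCDP \citep{bun}
imposes this bound only for $\tau>1$, and hence by continuity for $\tau=1$. It
therefore corresponds to a profile that is infinite on $[1/2,1)$.

\subsection{Hypothesis Testing and Privacy Regions}

The trade-off function $T(P,Q)(\alpha)$ is the least Type~II error of a randomized
test of $P$ against $Q$ with Type~I error at most $\alpha$. The error pairs
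$(\alpha,\beta)$ of all tests form the \emph{privacy region} of $(P,Q)$. Its area is
\[
  A(P,Q)=1-2\int_0^1T(P,Q)(\alpha)\,d\alpha=2\,\mathrm{AUC}-1,
\]
where $\mathrm{AUC}$ is the area under the optimal ROC curve $1-T(P,Q)$.

Let $R_\tau(r)$ be the set of $(\alpha,\beta)\in[0,1]^2$ for which both
divergences of order $\tau$ between $\Bern(\alpha)$ and $\Bern(1-\beta)$ are at
most $r$, and let $\Rj=\bigcap_{\tau\ge1/2}R_\tau(\rho(\tau))$. \citet{riess} show
that $\Rj$ is convex and that its lower boundary is
\[
  f_\rho(\alpha)=\inf_{(P,Q)\in\cS_\rho}T(P,Q)(\alpha).
\]
All these regions contain the line $\alpha+\beta=1$. Relabelling the two outcomes
shows that they are invariant under $(\alpha,\beta)\mapsto(1-\alpha,1-\beta)$.

\subsection{Conversion to an Area}

\begin{definition}[Optimal Area and Intersection Area]
For a profile $\rho$, let
\[
  \Aopt(\rho)=\sup_{(P,Q)\in\cS_\rho}A(P,Q),\qquad
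  \Aint(\rho)=|\Rj|=1-2\int_0^1f_\rho(\alpha)\,d\alpha .
\]
\end{definition}

Thus $(1+\Aopt(\rho))/2$ is the best AUC bound that follows from $\rho$ alone,
and $\Aopt\le\Aint$. The bound also covers ROC curves pooled over adjacent pairs
drawn independently of the secret bit. Indeed, including the chosen pair in the
output averages the integrals $\int p^\tau q^{1-\tau}$ and the Kullback--Leibler
divergences, so the pooled pair remains in $\cS_\rho$.

Given $(P,Q)$, put $m=(P+Q)/2$ and define $X\in[-1,1]$ by
\[
  dP=(1-X)\,dm,\qquad dQ=(1+X)\,dm .
\]
We call $X$, as a random variable under $m$, the \emph{bias} of the pair. It has
mean zero, and every mean-zero law on $[-1,1]$ is the law of a bias. This law
determines $T(P,Q)$ and all divergences. We call two pairs \emph{equivalent} if
their biases have the same law.

\begin{lemma}[Area as a Mean Difference]\label{lem:area}
If $X'$ is an independent copy of the bias $X$, then $A(P,Q)=\E|X-X'|$.
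\end{lemma}

\begin{proof}
By the Neyman--Pearson lemma, optimal tests threshold $X$ and randomize on ties.
Let $X_P$ and $X_Q$ be independent, with the laws of $X$ under $P$ and $Q$.
Integrating the power against the Type~I error gives the usual identity
$\mathrm{AUC}=\Pr(X_Q>X_P)+\frac12\Pr(X_Q=X_P)$. Hence
\[
  A(P,Q)=\E\sgn(X_Q-X_P)=\E\big[(1+X)(1-X')\sgn(X-X')\big].
\]
In $(1+X)(1-X')=(1-XX')+(X-X')$, the first term is symmetric in $X,X'$ and
contributes zero.
\end{proof}

\begin{lemma}[Reduction to Finitely Many Orders]\label{lem:compact}
The supremum defining $\Aopt$ is attained. If $(\rho_i)$ is a family of profiles
in which any two members have a common lower bound in the family, then
$\Aopt(\inf_i\rho_i)=\inf_i\Aopt(\rho_i)$. In particular,
$\Aopt(\rho)=\inf_{F\text{ finite}}\Aopt(\rho_F)$.
\end{lemma}

\begin{proof}
The mean-zero laws on $[-1,1]$ form a weakly compact set, on which $\E|X-X'|$ is
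continuous. Each profile defines a nonempty closed subset, by lower
semicontinuity. This proves attainment. Let $a=\inf_i\Aopt(\rho_i)$. For each $i$,
consider the laws that satisfy $\rho_i$ and have area at least $a$. These compact
sets have the finite intersection property, and a common element shows that
$\Aopt(\inf_i\rho_i)\ge a$. The reverse inequality is immediate.
\end{proof}

\section{Optimal Conversion for Finitely Many Orders}\label{sec:finite}

We first express the constraints through the bias. For $\tau\ne1$, let
\[
  \varphi_\tau(x)=\frac{(1+x)^\tau(1-x)^{1-\tau}+(1-x)^\tau(1+x)^{1-\tau}-2}
  {2\tau(\tau-1)},\qquad
  c_\tau(r)=\frac{e^{(\tau-1)r}-1}{\tau(\tau-1)} .
\]
Let $\varphi_1(x)=x\log\frac{1+x}{1-x}$ and $c_1(r)=r$. Values at $x=\pm1$ and at
$r=\infty$ are defined as limits. Each $c_\tau$ is strictly increasing, and
\begin{equation}\label{eq:avg}
  \E\varphi_\tau(X)=\tfrac12c_\tau\big(D_\tau(P\|Q)\big)
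  +\tfrac12c_\tau\big(D_\tau(Q\|P)\big).
\end{equation}
The function $\varphi_\tau$ is even and vanishes at $0$. Differentiating twice gives
\begin{equation}\label{eq:second}
  \varphi_\tau''(x)=\frac{4\cosh((\tau-\frac12)\ell)}{(1-x^2)^{3/2}},
  \qquad \ell=\log\frac{1+x}{1-x}.
\end{equation}
In particular, $\varphi_\tau''$ is positive and increasing on $[0,1)$, and both
$\varphi_\tau'$ and $\varphi_\tau''$ tend to infinity at $1$.

\begin{definition}[Witness Pairs]\label{def:witness}
Let $F$ be a finite set of orders. A \emph{witness pair on $F$} has densities
\[
  p(\ell)=w(\ell)e^{-\ell/2},\qquad q(\ell)=w(\ell)e^{\ell/2},\qquad
  w(\ell)=\frac12\sum_{\tau\in F}\lambda_\tau\cosh\big((\tau-\tfrac12)\ell\big)
\]
on a bounded interval $[-\varepsilon,\varepsilon]$, where the weights
$\lambda_\tau\ge0$ are such that $p$ and $q$ integrate to one.
\end{definition}

The reflection $\ell\mapsto-\ell$ exchanges $p$ and $q$, so the two directed
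divergences of a witness pair coincide. From now on, $Y$ is uniform on $[-2,2]$.

\begin{proposition}[Optimality of Witness Pairs]\label{prop:finite}
Let $F$ be finite and nonempty, and let $0<\rho(\tau)<\infty$ for $\tau\in F$.
There is a witness pair on $F$ that lies in $\cS_{\rho_F}$ and satisfies
$D_\tau=\rho(\tau)$ whenever $\lambda_\tau>0$. Any such pair attains
$\Aopt(\rho_F)$ and is the only maximizer up to equivalence. Moreover,
\begin{equation}\label{eq:dual}
  \Aopt(\rho_F)=c+\E\psi(Y),
\end{equation}
where $c=\sum_\tau\lambda_\tau c_\tau(\rho(\tau))$,
$\varphi=\sum_\tau\lambda_\tau\varphi_\tau$ and
$\psi(y)=\max_{|x|\le1}\{xy-\varphi(x)\}$.
\end{proposition}

\begin{proof}
We pass to a convex program, solve its dual, and identify the solution.

\paragraph{Step 1: A Convex Program.}
We claim that
\begin{equation}\label{eq:program}
  \Aopt(\rho_F)=\max\big\{\E[Yx(Y)]:\ \E\varphi_\tau(x(Y))\le c_\tau(\rho(\tau))
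  \text{ for all }\tau\in F\big\},
\end{equation}
where $x$ ranges over measurable maps from $[-2,2]$ to $[-1,1]$. For an
independent copy $Y'$ of $Y$, we have $\E[\sgn(Y-Y')\mid Y]=Y/2$. Therefore
\begin{equation}\label{eq:gini}
  \E|x(Y)-x(Y')|\ge\E\big[(x(Y)-x(Y'))\sgn(Y-Y')\big]=\E[Yx(Y)],
\end{equation}
with equality if $x$ is non-decreasing. The bias of a pair in $\cS_{\rho_F}$ has
the law of $x(Y)$, where $x$ is its rescaled quantile function. This $x$ is
feasible by \eqref{eq:avg}, and its objective is $A(P,Q)$ by Lemma~\ref{lem:area}.

Conversely, let $x$ be feasible. Replacing $x$ by its odd part preserves the
objective. It also preserves feasibility, since $\varphi_\tau$ is even and convex.
For odd $x$, the densities $(1\mp x(y))/4$ on $[-2,2]$ are reflections of each
other, so their directed divergences coincide. This pair lies in $\cS_{\rho_F}$ by
\eqref{eq:avg}, and its area is at least $\E[Yx(Y)]$ by \eqref{eq:gini}. Together
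with Lemma~\ref{lem:compact}, this proves \eqref{eq:program}.

\paragraph{Step 2: Duality.}
The function $x=0$ is strictly feasible. By Lagrange duality for finitely many
convex constraints \citep[Section~8.3]{luenberger}, there are $\lambda_\tau\ge0$
such that
\[
  \Aopt(\rho_F)=c+\sup_x\E\big[Yx(Y)-\varphi(x(Y))\big].
\]
The supremum is over those $x$ for which all constraint integrals are finite.
Every maximizer of \eqref{eq:program} attains it, and meets with equality each
constraint that has $\lambda_\tau>0$.

If all $\lambda_\tau$ vanished, then $\Aopt(\rho_F)=\E|Y|=1$. A pair of area one is
mutually singular and has infinite divergences, so this is impossible. By
\eqref{eq:second}, $\varphi'$ is then an odd increasing bijection from $(-1,1)$ to
$\mathbb R$. The unique maximizer of $xy-\varphi(x)$ is
$\psi'(y)=(\varphi')^{-1}(y)$, which stays away from $\pm1$ for $|y|\le2$. This
proves \eqref{eq:dual}, and shows that the bias of every optimal pair has the law
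of $\psi'(Y)$.

\paragraph{Step 3: Identifying the Pair.}
The variable $\psi'(Y)$ has density $\varphi''(x)/4$ on a symmetric interval.
Substitute $x=\tanh(\ell/2)$, so that $dx=(1-x^2)\,d\ell/2$. By \eqref{eq:second},
the density of $\ell$ is $w(\ell)\cosh(\ell/2)$. Multiplying by $1\mp x$ gives
$w(\ell)e^{\mp\ell/2}$. The optimal pair is therefore a witness pair, and
\eqref{eq:avg} gives the stated equalities.

Finally, take any witness pair with the stated properties, and define
$c,\varphi,\psi$ from its weights. The same substitution shows that its bias has
the law of $\psi'(Y)$. Its area is
\[
  \E[Y\psi'(Y)]=\E\varphi(\psi'(Y))+\E\psi(Y)=c+\E\psi(Y).
\]
Since $xy\le\varphi(x)+\psi(y)$, no feasible point of \eqref{eq:program} has a
larger objective.
\end{proof}

\begin{remark}[The Orders Cannot Be Treated Separately]
The pointwise conversion is the best of the single-order conversions. The optimal
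area is not. Fix $a\in(0,1)$ and two distinct orders $\tau_1,\tau_2$. The witness
pair on $\{\tau_i\}$ with weight $\lambda$ has area
$\E[Y(\varphi_{\tau_i}')^{-1}(Y/\lambda)]$, which moves continuously from $1$ to
$0$ as $\lambda$ runs through $(0,\infty)$. Choose the pair of area $a$, and let
$\rho(\tau_i)$ be its divergence of order $\tau_i$. Each constraint alone then has
optimal area $a$. The two unique maximizers are inequivalent, because their
functions $w$ differ. Hence $\Aopt(\rho_{\{\tau_1,\tau_2\}})<a$.
\end{remark}

\section{Optimal Conversion for the Entire Profile}\label{sec:profile}

A witness pair built for some orders must still be checked against all the others.
We use the following theorem of \citet{polya}: if $w$ is positive, continuous and
non-decreasing on $[0,\varepsilon]$, then the entire function
$z\mapsto\int_0^\varepsilon w(\ell)\cos(z\ell)\,d\ell$ has only real zeros. The
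passage from real zeros to Gaussian-type moment bounds follows \citet{newman}.

\begin{lemma}[Profiles of Witness Pairs]\label{lem:polya}
For every witness pair, $D_\tau/\tau$ is non-increasing on $[1/2,\infty)$.
\end{lemma}

\begin{proof}
The function $M(v)=\int_{-\varepsilon}^{\varepsilon}w(\ell)\cosh(\sqrt v\,\ell)\,d\ell$
is entire of order at most $1/2$, and $M(0)>0$. By P\'olya's theorem, its zeros are
negative numbers $-v_k$. Hadamard's factorization theorem gives
$M(v)=M(0)\prod_k(1+v/v_k)$, so $\log M$ is concave on $[0,\infty)$. For
$v=(\tau-\frac12)^2$, we have $\int q^\tau p^{1-\tau}=M(v)$ and
$\tau(\tau-1)=v-\frac14$. Since $M(\frac14)=1$,
\[
  \frac{D_\tau}{\tau}=\frac{\log M(v)-\log M(\frac14)}{v-\frac14},
\]
read as a derivative at $\tau=1$. This chord slope is non-increasing in $v$.
\end{proof}

The standard logistic distribution and its shift by $\varepsilon$ have trade-off
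function $L_\varepsilon(\alpha)=(1-\alpha)/(1+(e^\varepsilon-1)\alpha)$; see, for
example, \citet[Section~3.2]{cpa}. For $\varepsilon=2h$, their area is
\[
  \Lambda(h)=\coth h-\frac{h}{\sinh^2h}.
\]
We will use that $\Lambda(h)\sim2h/3$ as $h\to0$, and that
$1-\Lambda(h)\sim h/\sinh^2h$ as $h\to\infty$.

\begin{theorem}[Optimal Area Conversion]\label{thm:closed}
For every profile, $\Aopt(\rho)=\Aopt(\tilde\rho)$, where
$\tilde\rho(\tau)=\tau\inf_{1/2\le\sigma\le\tau}\rho(\sigma)/\sigma$. Moreover:
\begin{enumerate}
\item[(i)] If $0<\rho(\frac12)<\infty$ and $\rho(\tau)/\tau$ is smallest at
$\tau=\frac12$, then
\[
  \Aopt(\rho)=\Lambda(h),\qquad\text{where}\quad
  \frac{\sinh h}{h}=e^{\rho(1/2)/2}.
\]
The logistic pair with shift $2h$ attains this value.
\item[(ii)] For $\gamma$-zCDP with $\gamma>0$, which constrains only the orders
$\tau\ge1$,
\[
  \Aopt=\frac{2(\varepsilon\cosh\varepsilon-\sinh\varepsilon)
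  +\sinh\varepsilon\cosh\varepsilon-\varepsilon}{(\varepsilon+\sinh\varepsilon)^2},
  \qquad\text{where}\quad
  \frac{\varepsilon\cosh\varepsilon-\sinh\varepsilon}{\varepsilon+\sinh\varepsilon}
  =\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is trivial if $\rho$ vanishes somewhere or is infinite everywhere.
Otherwise, let $F$ range over the nonempty finite sets on which $\rho$ is finite.
By Lemma~\ref{lem:polya}, the optimal pair for $\rho_F$ also satisfies
$\widetilde{\rho_F}$. Hence $\Aopt(\widetilde{\rho_F})\ge\Aopt(\rho_F)\ge\Aopt(\rho)$.
The profiles $\widetilde{\rho_F}$ decrease with $F$ and have infimum $\tilde\rho$,
so Lemma~\ref{lem:compact} gives $\Aopt(\tilde\rho)\ge\Aopt(\rho)$. The reverse
inequality holds because $\tilde\rho\le\rho$.

Put $\tau_0=1/2$ in case (i) and $\tau_0=1$ in case (ii). The optimal pair for the
single order $\tau_0$ satisfies $D_\tau\le\tau\rho(\tau_0)/\tau_0\le\rho(\tau)$ for
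all $\tau\ge\tau_0$, by Lemma~\ref{lem:polya}. There are no constraints below
$\tau_0$, so this pair is optimal for $\rho$. Its divergence and area are computed
in Appendix~\ref{app:formulas}.
\end{proof}

Case (i) covers the pair used to account for Poisson-subsampled DP-SGD under
add/remove adjacency, for any number of steps, by the following corollary.

\begin{corollary}[Gaussian Mixtures]\label{cor:mixture}
Let $P=\mathcal N(0,I_n)$, and let $Q\ne P$ be a finite mixture of translates of
$P$. The exact profile of $(P,Q)$ satisfies the hypothesis of
Theorem~\ref{thm:closed}(i).
\end{corollary}

\begin{proof}
\citet[Theorem~1]{wkchen} shows that $G(t)=t^{-1}\log\E_Pe^{tH}$ is convex in $t$
whenever $H$ is convex and $\E_Pe^{tH}<\infty$ for all $t>0$. We apply this to
$H=\log(dQ/dP)$, which is a log-sum-exp of affine functions. Since $G(1)=0$, the
ratio $D_\tau(Q\|P)/\tau=G(\tau)/(\tau-1)$ is a chord slope of $G$, and so is
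non-decreasing. As $D_{1/2}$ is symmetric,
$\rho(\tau)\ge D_\tau(Q\|P)\ge2\tau\rho(\frac12)$.
\end{proof}

\subsection{Near-Exactness for the Gaussian Mechanism}

The Gaussian pair with profile $\gamma\tau$ has area $A_G=\erf(\sqrt{\gamma/2})$.
Its profile alone determines this number almost exactly.

\begin{proposition}[Recovery of the Gaussian Area]\label{prop:gauss}
Let $\gamma>0$ and $\rho(\tau)=\gamma\tau$ for all $\tau\ge1/2$. Then
\[
  A_G\le\Aopt(\rho)\le\sqrt{\pi/3}\;A_G,\qquad
  \Aint(\rho)\ge\Lambda\big(\max\{\sqrt{2\gamma},\,\gamma/2\}\big).
\]
\end{proposition}

\begin{proof}
The first inequality holds because the Gaussian pair lies in $\cS_\rho$. Put
$g(h)=\log(\sinh h/h)$. By Theorem~\ref{thm:closed}, $\Aopt=\Lambda(h)$ with
$\gamma=4g(h)$, so that $A_G=\erf(\sqrt{2g(h)})$. Both functions of $h$ vanish
at $0$, and
\[
  \Lambda'(h)=\frac{2h\,g'(h)}{\sinh^2h},\qquad
  \frac{d}{dh}\erf\big(\sqrt{2g(h)}\big)
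  =\sqrt{\frac{2}{\pi g(h)}}\;\frac{h^2g'(h)}{\sinh^2h}.
\]
The ratio of these positive derivatives is $\sqrt{2\pi g(h)}/h$. It is at most
$\sqrt{\pi/3}$ because $g(h)\le h^2/6$. Integrating proves the second inequality.

Let $r=\max\{\sqrt{8\gamma},\gamma\}$. By Lemma~\ref{lem:bern}(b), every Bernoulli
pair with log-odds ratio $r$ lies in $\cS_\rho$. These pairs trace the curve $L_r$,
so $f_\rho\le L_r$ on $(0,1)$ and $\Aint\ge\Lambda(r/2)$.
\end{proof}

For $\gamma=1/2$, the case drawn by \citet[Figure~3]{riess}, the formulas give
\[
  A_G\approx0.5205,\qquad \Aopt\approx0.5306,\qquad
  \Aint\ge\Lambda(1)\approx0.5890 .
\]
The optimal conversion thus removes more than $85\%$ of the excess area. As
$\gamma\to\infty$, they give
\[
  1-A_G\sim\sqrt{\frac2{\pi\gamma}}\,e^{-\gamma/2},\qquad
  1-\Aopt\sim\frac4\gamma\,e^{-\gamma/2},\qquad
  1-\Aint\le(2+o(1))\,\gamma e^{-\gamma}.
\]
Here the optimal conversion has the correct exponential rate, which is lost in
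passing through $f$-DP.

\section{The Intersection of Regions as a Universal Approximation}

We now bound the improvement for an arbitrary profile. By \eqref{eq:dual}, the
optimal area is an expectation of $\psi$ under a uniform law. We will bound the
intersection area by an expectation of the same $\psi$ under a second law, which
does not depend on the profile. The next lemma compares the two laws by counting
sign changes, in the manner of \citet{karlin}.

\begin{lemma}[Comparison of Two Laws]\label{lem:compare}
Let $\xi$ have density $p_\xi(z)=\frac{32}{\pi}\,z^2(1+z^2)^{-4}$ on $(0,\infty)$,
and let $W$ be uniform on $[0,\sqrt3]$. Let $g\in C^2[0,\infty)$ satisfy
$g(0)=g'(0)=0$, with $g''$ non-increasing and tending to $0$. Then
$\E g(\xi)\le\E g(W)$.
\end{lemma}

\begin{proof}
The beta integral
$\int_0^\infty z^{k}(1+z^2)^{-4}\,dz=\frac12\mathrm B(\frac{k+1}2,\frac{7-k}2)$
shows that $p_\xi$ is a density and that
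\begin{equation}\label{eq:moments}
  \E\xi^2=\E W^2=1,\qquad \E\xi=\frac8{3\pi}<\frac{\sqrt3}2=\E W .
\end{equation}
The strict inequality is $16<3\sqrt3\,\pi\approx16.32$.

Let $\Delta(t)=\E(\xi-t)_+^2-\E(W-t)_+^2$ for $t\ge0$. We show that $\Delta\ge0$.
By \eqref{eq:moments}, $\Delta(0)=0$ and $\Delta'(0)>0$. Also
$\Delta''(t)=2\Pr(\xi>t)-2\Pr(W>t)$ vanishes at $0$, and $\Delta,\Delta',\Delta''$
all tend to $0$ at infinity.

The density $p_\xi$ increases from $0$ to $27/(8\pi)>1/\sqrt3$ at $z=1/\sqrt3$.
It then decreases, and $p_\xi(\sqrt3)=3/(8\pi)<1/\sqrt3$. Writing $p_W$ for the
density of $W$, we see that $\Delta'''=2(p_W-p_\xi)$ has signs $+,-,+,-$ on four
consecutive intervals. Hence $\Delta''$ is positive on the first and last of them,
and between them it decreases and then increases. The set $\{\Delta''<0\}$ is
therefore an interval. It follows that $\Delta'$ starts positive and rises, then
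falls, and finally rises to $0$. So $\Delta'$ is first nonnegative and then
nonpositive. Since $\Delta$ vanishes at both ends, $\Delta\ge0$.

Let $\kappa$ be the nonnegative measure on $(0,\infty)$ with
$\kappa((t,\infty))=g''(t)$. Integrating twice gives
$g(z)=\frac12\int\big(z^2-(z-t)_+^2\big)\,\kappa(dt)$. By \eqref{eq:moments},
$\E g(W)-\E g(\xi)=\frac12\int\Delta\,d\kappa\ge0$.
\end{proof}

\begin{theorem}[Universal Limit on the Improvement]\label{thm:main}
For every profile $\rho$,
\[
  \Aopt(\rho)\le\Aint(\rho)\le\frac{\pi\sqrt3}{4}\,\Aopt(\rho).
\]
\end{theorem}

\begin{proof}
Only the second inequality needs proof.

\paragraph{Step 1: Reduction to Finitely Many Orders.}
If $\rho$ vanishes somewhere, both areas are $0$. If $\rho\equiv\infty$, both are
$1$. Since $\Aint(\rho)\le\Aint(\rho_F)$, Lemma~\ref{lem:compact} reduces the
remaining cases to $\rho=\rho_F$ as in Proposition~\ref{prop:finite}. Take
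$c,\varphi,\psi$ from that proposition.

\paragraph{Step 2: Bounding Each Slice of the Intersection.}
Use the coordinates $u=(1-\beta+\alpha)/2$ and $v=(1-\beta-\alpha)/2$, for which
$d\alpha\,d\beta=2\,du\,dv$. Let $(\alpha,\beta)\in\Rj$ with $0<u<1$. The pair
$\Bern(\alpha),\Bern(1-\beta)$ lies in $\cS_\rho$. Its bias equals $v/u$ with
probability $u$, and $-v/(1-u)$ otherwise. By \eqref{eq:avg},
\[
  u\,\varphi\Big(\frac{|v|}{u}\Big)+(1-u)\,\varphi\Big(\frac{|v|}{1-u}\Big)\le c .
\]
Put $\theta=2/\sqrt3$ and $z=\sqrt{(1-u)/u}$. Apply $xy\le\varphi(x)+\psi(y)$ to
the first term with $y=\theta z$, and to the second with $y=\theta/z$. Since
$z+1/z=1/\sqrt{u(1-u)}$, we obtain
\begin{equation}\label{eq:slice}
  |v|\le\frac{\sqrt{u(1-u)}}{\theta}
  \Big(c+u\,\psi(\theta z)+(1-u)\,\psi(\theta/z)\Big).
\end{equation}

\paragraph{Step 3: Integrating over the Slices.}
The area $\Aint$ is at most four times the integral of the right side of
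\eqref{eq:slice} over $u\in(0,1)$. We have $\int_0^1\sqrt{u(1-u)}\,du=\pi/8$. The
two terms containing $\psi$ are exchanged by $u\mapsto1-u$. With $u=1/(1+z^2)$,
their total is
\[
  2\int_0^1u^{3/2}(1-u)^{1/2}\,\psi(\theta z)\,du
  =4\int_0^\infty\frac{z^2\,\psi(\theta z)}{(1+z^2)^4}\,dz
  =\frac\pi8\,\E\psi(\theta\xi).
\]
Therefore
\[
  \Aint(\rho)\le\frac{\pi}{2\theta}\big(c+\E\psi(\theta\xi)\big)
  =\frac{\pi\sqrt3}4\big(c+\E\psi(\theta\xi)\big).
\]

\paragraph{Step 4: Comparison with the Witness Pair.}
The function $\psi$ is even, with $\psi(0)=\psi'(0)=0$. By \eqref{eq:second},
$\psi''=1/(\varphi''\circ\psi')$ decreases to $0$ on $[0,\infty)$.
Lemma~\ref{lem:compare} therefore applies to $z\mapsto\psi(\theta z)$. As
$\theta W$ has the law of $|Y|$, it gives $\E\psi(\theta\xi)\le\E\psi(Y)$. By
\eqref{eq:dual}, $c+\E\psi(Y)=\Aopt(\rho)$, which completes the proof.
\end{proof}

\subsection{Sharpness for the Subsampled Gaussian Mechanism}

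The first inequality of Theorem~\ref{thm:main} is an equality for the profile of
symmetric Randomized Response, whose privacy region equals $\Rj$ \citep{riess}.
The second is asymptotically an equality for the basic step of DP-SGD.

\begin{proposition}[Sharpness of the Constant]\label{prop:sharp}
Fix $\mu>0$. Let $\rho_q$ be the exact profile of $P=\mathcal N(0,1)$ and
$Q=(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$. Then
$\Aint(\rho_q)/\Aopt(\rho_q)\to\pi\sqrt3/4$ as $q\to0$.
\end{proposition}

\begin{proof}
\textbf{1. The Optimal Area.}
Put $\eta^2=4\rho_q(\frac12)$. Since
$\rho_q(\frac12)\le D_2(Q\|P)\le q^2(e^{\mu^2}-1)$, we have $\eta=O(q)$. By
Corollary~\ref{cor:mixture}, $\rho_q(\tau)\ge\tau\eta^2/2$ for all $\tau$, and
$\Aopt(\rho_q)=\Lambda(h)$ with $h^2/6\sim\eta^2/8$. Hence
$\Aopt(\rho_q)\sim\eta/\sqrt3$.

\textbf{2. Admissible Bernoulli Pairs.}
Fix $\alpha,b\in(0,1)$, and consider $\Bern(\alpha)$ and
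$\Bern(\alpha+b\eta\sqrt{\alpha(1-\alpha)})$. Their log-odds ratio is
$r\sim b\eta/\sqrt{\alpha(1-\alpha)}=O(q)$. We show that this pair lies in
$\cS_{\rho_q}$ for small $q$.

For $\tau\le q^{-1/2}$, we have $r\max\{\tau,1\}\to0$ uniformly. By
Lemma~\ref{lem:bern}(a), both divergences equal $(1+o(1))\,\tau b^2\eta^2/2$,
uniformly in this range. They are thus eventually below $\rho_q(\tau)$.

For $\tau>q^{-1/2}$, both divergences are at most $\tau r^2/8=O(\tau q^2)$ by
Lemma~\ref{lem:bern}(b). On the other hand, $Q\ge q\,\mathcal N(\mu,1)$ gives
\[
  \frac{\rho_q(\tau)}{\tau}\ge\frac{\mu^2}2+\frac{\log q}{\tau-1}
  =\frac{\mu^2}2-o(1),
\]
again uniformly. So these constraints hold as well.

\textbf{3. The Intersection Area.}
For each fixed $\alpha$ and $b$, we have shown that
$1-\alpha-f_{\rho_q}(\alpha)\ge b\eta\sqrt{\alpha(1-\alpha)}$ for small $q$.
Letting $b\to1$ and applying Fatou's lemma,
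\[
  \liminf_{q\to0}\frac{\Aint(\rho_q)}{\eta}
  \ge2\int_0^1\sqrt{\alpha(1-\alpha)}\,d\alpha=\frac\pi4 .
\]
The lower limit of the ratio is therefore at least $\pi\sqrt3/4$.
Theorem~\ref{thm:main} gives the matching upper bound.
\end{proof}

\subsection{The Low-Privacy Regime}

When $\Aint$ is close to one, Theorem~\ref{thm:main} says little about the
uncovered area $1-\Aopt$. The next result determines how large it can be.

\begin{theorem}[Limit on the Uncovered Area]\label{thm:low}
As $\delta\to0$,
\[
  \sup\big\{1-\Aopt(\rho):\ \rho\text{ is a profile with }
  1-\Aint(\rho)\le\delta\big\}
  =\big(4\sqrt3+o(1)\big)\frac{\sqrt\delta}{\log(1/\delta)} .
\]
\end{theorem}

\begin{proof}
For $h>0$, put $B=h/\sinh h$, and let $d_\tau$ be the exact profile of the logistic
pair with shift $2h$. This pair is equivalent to a witness pair on $\{1/2\}$ with
$\varepsilon=2h$ (Appendix~\ref{app:formulas}). Hence $d_{1/2}=-2\log B$ and
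$d_\tau\le2h$, and Lemma~\ref{lem:polya} gives $e^{-d_\tau/\tau}\ge B^4$. As
$h\to\infty$,
\begin{equation}\label{eq:tail}
  1-\Lambda(h)\sim\frac{B^2}{h}\sim\frac{4B^2}{\log(1/B^4)} .
\end{equation}

\paragraph{Step 1: The Area Excluded by One Order.}
Let $1/2\le\sigma<1$. Every point of $R_\sigma(r)$ satisfies
\[
  \alpha^\sigma+\beta^{1-\sigma}
  \ge\alpha^\sigma(1-\beta)^{1-\sigma}+(1-\alpha)^\sigma\beta^{1-\sigma}
  \ge e^{-(1-\sigma)r}.
\]
The set where $\alpha^\sigma+\beta^{1-\sigma}<e^{-(1-\sigma)r}$ lies below the line
$\alpha+\beta=1$. By scaling, its area is $C(\sigma)e^{-r/\sigma}$, where
$C(\sigma)=\int_0^1(1-t^\sigma)^{1/(1-\sigma)}\,dt$. The function $C$ is positive and
continuous, and $C(\frac12)=\frac16$. By central symmetry,
\begin{equation}\label{eq:corner}
  1-|R_\sigma(r)|\ge2C(\sigma)e^{-r/\sigma}.
\end{equation}

\paragraph{Step 2: A Bound Uniform in the Order.}
Fix $\sigma\in(\frac12,1)$. For $\tau\le\sigma$, \eqref{eq:corner} gives
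$1-|R_\tau(d_\tau)|\ge2C(\tau)B^4$. For $\tau>\sigma$, monotonicity in the order
gives $R_\tau(d_\tau)\subseteq R_\sigma(2h)$, so
$1-|R_\tau(d_\tau)|\ge2C(\sigma)e^{-2h/\sigma}$. This exceeds
$B^4\sim16h^4e^{-4h}$ for large $h$. Letting $h\to\infty$ and then
$\sigma\to\frac12$, we obtain
\begin{equation}\label{eq:uniform}
  \inf_{\tau\ge1/2}\big(1-|R_\tau(d_\tau)|\big)\ge\big(\tfrac13-o(1)\big)B^4 .
\end{equation}

\paragraph{Step 3: The Upper Bound.}
Fix $k>3$. For small $\delta$, choose $h$ with $B^4=k\delta$, and let
$1-\Aint(\rho)\le\delta$. If $\rho(\tau)<d_\tau$ for some $\tau$, then
$\Rj\subseteq R_\tau(d_\tau)$. This contradicts \eqref{eq:uniform} once $\delta$ is
below a threshold that depends only on $k$. So the logistic pair lies in
$\cS_\rho$, and \eqref{eq:tail} gives
\[
  1-\Aopt(\rho)\le1-\Lambda(h)\sim\frac{4\sqrt{k\delta}}{\log(1/\delta)} .
\]
Letting $k\to3$ proves the upper bound.

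\paragraph{Step 4: A Matching Profile.}
Let $\rho(\frac12)=-2\log B$, and let $\rho=\infty$ elsewhere. Then
$\Aopt(\rho)=\Lambda(h)$ by Theorem~\ref{thm:closed}. Write a point with
$\alpha+\beta\le1$ as $(\sin^2s,\sin^2t)$, where $s,t\ge0$ and $s+t\le\pi/2$. It
lies outside $\Rj$ exactly when
\[
  \sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}=\sin(s+t)<B .
\]
This forces $\alpha,\beta<B^2$, and hence $\sqrt\alpha+\sqrt\beta<B/\sqrt{1-B^2}$.
Thus $1-\Aint(\rho)\le B^4/(3(1-B^2)^2)$. Choose $h$ so that this bound equals
$\delta$. Then $B^4\sim3\delta$, and \eqref{eq:tail} gives the lower bound.
\end{proof}

\section{Conclusion}

The intersection rule of \citet{riess} is optimal at each error level, but it can
overstate what one pair of adjacent datasets reveals across all levels. In terms of
area, the overstatement is at most the sharp factor $\pi\sqrt3/4$. In the
low-privacy regime, the uncovered area can improve to its square root, up to the
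logarithmic factor of Theorem~\ref{thm:low}, and no further.

The improvement is easy to obtain in practice. For the Gaussian mechanism and for
composed Poisson-subsampled Gaussian mechanisms, the best AUC bound implied by the
exact profile requires only the divergence of order $1/2$ and the solution of one
scalar equation. Since the AUC averages over thresholds, this bound should
accompany $f_\rho$, which remains the right guarantee at a prescribed false
positive rate.

Two questions remain open. We have determined the least possible $\Aopt$ for a
given lower bound on $\Aint$ asymptotically at both ends of $(0,1)$, but not
exactly in between. We have also treated only the unweighted area, and the
corresponding comparison for partial or logarithmically weighted areas would be of
interest.

\section*{Impact Statement}

These results concern the interpretation of existing privacy guarantees. A small AUC
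does not rule out confident attacks at low false positive rates, so the bounds
should not be used alone to calibrate noise.

\appendix

\section{Derivation of the Explicit Formulas}\label{app:formulas}

We compute the single-order witness pairs used in Theorem~\ref{thm:closed}. In both
cases, Proposition~\ref{prop:finite} shows that exactly one $\varepsilon>0$ gives a
prescribed positive divergence.

\medskip\noindent\textbf{Case 1: $\tau_0=1/2$.}
Here $w$ is constant. With $\varepsilon=2h$, normalization gives $w=1/(4\sinh h)$.
Thus $\int\sqrt{pq}=h/\sinh h$ and $D_{1/2}=2\log(\sinh h/h)$. The test that
rejects when $\ell>t$ has errors
\[
  \alpha=\frac{e^{-t/2}-e^{-h}}{2\sinh h},\qquad
  \beta=\frac{e^{t/2}-e^{-h}}{2\sinh h}.
\]
Eliminating $t$ gives
$(1+(e^\varepsilon-1)\alpha)(1+(e^\varepsilon-1)\beta)=e^\varepsilon$, that is,
$\beta=L_\varepsilon(\alpha)$. A trade-off function determines the law of the
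likelihood ratio, so the pair is equivalent to the logistic pair. Its area is
\[
  1-2\int_0^1L_\varepsilon(\alpha)\,d\alpha
  =1+\frac2{e^\varepsilon-1}-\frac{2\varepsilon e^\varepsilon}{(e^\varepsilon-1)^2}
  =\Lambda(h).
\]

\medskip\noindent\textbf{Case 2: $\tau_0=1$.}
Here $w(\ell)=\cosh(\ell/2)/N$, with $N=\varepsilon+\sinh\varepsilon$. Thus
$q(\ell)=(1+e^\ell)/(2N)$ and
\[
  D_1=\int_{-\varepsilon}^{\varepsilon}\ell\,q(\ell)\,d\ell
  =\frac{\varepsilon\cosh\varepsilon-\sinh\varepsilon}{N}.
\]
The mixture $m$ has density $(1+\cosh\ell)/(2N)$, so $Y=2(\ell+\sinh\ell)/N$ is
uniform on $[-2,2]$. The bias $X=\tanh(\ell/2)$ increases with $Y$. By the equality
case of \eqref{eq:gini},
\[
  A=\E[YX]
  =\frac1{N^2}\int_{-\varepsilon}^{\varepsilon}(\ell+\sinh\ell)\sinh\ell\,d\ell
  =\frac{2(\varepsilon\cosh\varepsilon-\sinh\varepsilon)
  +\sinh\varepsilon\cosh\varepsilon-\varepsilon}{N^2}.
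\]

\section{Divergences of Bernoulli Pairs}

The bound $\tau r^2/8$ below is a form of Hoeffding's lemma, familiar from the
analysis of bounded-range mechanisms; see \citet[Section~3.2]{cpa}. We include the
proof because we also need the orders below one.

\begin{lemma}[Bernoulli Profiles]\label{lem:bern}
Let $0<\alpha<\alpha'<1$ and $r=\logit\alpha'-\logit\alpha$. Define $\alpha_t$ by
$\logit\alpha_t=\logit\alpha+tr$. For $\tau\ge1/2$, each of the two divergences of
order $\tau$ between $P=\Bern(\alpha)$ and $Q=\Bern(\alpha')$
\begin{enumerate}
\item[(a)] equals $\frac12\tau r^2\alpha_t(1-\alpha_t)$ for some $t$ with
$|t|\le\max\{\tau,1\}$;
\item[(b)] is at most $\tau\min\{r^2/8,\,r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\log(dQ/dP)$ and $K(s)=\log\E_Pe^{s\ell}$. Then $K(0)=K(1)=0$ and
$K''(t)=r^2\alpha_t(1-\alpha_t)$. The two divergences are $\tau K(s)/(s(s-1))$ at
$s=\tau$ and at $s=1-\tau$, read as limits when $\tau=1$. The quotient
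$K(s)/(s(s-1))$ is the second divided difference of $K$ at $0,1,s$. It therefore
equals $K''(t)/2$ for some $t$ in the convex hull of these points. This proves (a)
and the bound $\tau r^2/8$.

The variable $\ell$ takes two values $a>0$ and $-b<0$, with $a+b=r$. For
$\tau\ge1$, both divergences are at most $\max\{a,b\}\le\tau r$. For $0<s<1$, we
have $K(s)\ge-sb$ and $K(s)=\log\E_Qe^{-(1-s)\ell}\ge-(1-s)a$. Averaging these two
bounds with weights $1-s$ and $s$ gives $K(s)\ge-s(1-s)r$. This is the bound
$\tau r$ for $\tau<1$.
\end{proof}

\end{document}
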